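# Slow Orbits of Bregman Forward-Backward Splitting in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For coercive convex minimization problems with a solution in the interior of the domain of the kernel, Bùi and Combettes showed that the objective gaps of Bregman forward-backward splitting are summable and $o(1/n)$. We study how far this can be improved in dimension $d$. For $d\geq2$ and $a>\min\{1.99,\,1+5(\ln d)/\sqrt d\}$, we construct a problem and a Legendre kernel for which the gap, with a constant step, is at least $1/(n\ln^an)$ at every iteration $n\geq2$. Conversely, if $a<1+2/(d+1)$, the gap of every orbit is smaller than $1/(n\ln^an)$ outside a set of indices of logarithmic density zero. The best exponent of the logarithm over all kernels is $2$ on the line, lies strictly between $1$ and $2$ in every higher dimension, and tends to $1$. For Euclidean gradient flows it is known to be $2$ in every finite dimension.

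## 1 Introduction

In what follows, $\mathcal X$ is a Euclidean space of dimension $d\geq1$. We study the speed at which Bregman splitting solves the problem below. The notation is collected in Section 2.1.

**Problem 1.1.** Let $\varphi$, $\psi$, and $f$ be in $\Gamma_0(\mathcal X)$, with $f$ essentially smooth. Put $\theta=\varphi+\psi$ and $C=(\operatorname{int}\operatorname{dom}f)\cap\operatorname{dom}\partial\varphi$. Assume that $\theta$ is coercive and has a minimizer in $\operatorname{int}\operatorname{dom}f$, that $\psi$ is differentiable on $\operatorname{int}\operatorname{dom}\psi\supset C$, and that, for some $\kappa\in[0,+\infty[$,
$$(\forall x\in C)(\forall y\in C)\quad D_\psi(x,y)\leq\kappa D_f(x,y).\tag{1.1}$$
The task is to minimize $\theta$.

With step sizes $(\gamma_n)_{n\in\mathbb N}$ and kernels $(f_n)_{n\in\mathbb N}$ as in Algorithm 2.1 below, the Bregman forward-backward method reads
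$$(\forall n\in\mathbb N)\quad\nabla f_n(x_n)-\gamma_n\nabla\psi(x_n)\in\nabla f_n(x_{n+1})+\gamma_n\partial\varphi(x_{n+1}).\tag{1.2}$$
Its gaps are the numbers $e_n=\theta(x_n)-\min\theta(\mathcal X)$. The closest earlier results are the following.

- The rate $e_n=O(1/n)$ for a fixed kernel appears in [4, 15]. Bùi and Combettes [8, Theorem 3.9] sharpened it to $\sum_ne_n<+\infty$ and $e_n=o(1/n)$, for variable kernels and in reflexive spaces.
- Dragomir, Taylor, d'Aspremont, and Bolte [10] proved that $1/n$ is the worst-case order of Bregman first-order methods. Their instance depends on the number of iterations, so it does not describe the tail of any one orbit. See also [1] for the entropy and [9] for logarithmic barriers.
- Siegel and Wojtowytsch [17] showed that integrability of the gap cannot be improved for gradient flows in infinite-dimensional Hilbert spaces. The single-instance lower bounds of [12] are also obtained in infinite dimension.
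- In finite dimension, bounded convex gradient flows [16] and Euclidean forward-backward orbits [6] have finite length. It is deduced in [17] that the gap $e(t)$ of a convex gradient flow with a minimizer satisfies $\varliminf t(\ln t)^2e(t)=0$. The exponent $2$ is optimal in every finite dimension.

These results leave open whether the rate of [8] improves in finite dimension, and whether the Euclidean exponent survives a change of kernel. To address both questions, set
$$a_d=\sup\big\{a\geq0\;\big|\;\varliminf n(\ln n)^ae_n=0\text{ for every orbit of Algorithm 2.1 in dimension }d\big\},\tag{1.3}$$
where all admissible problems, kernels, and step sizes are allowed. Summability gives only $a_d\geq1$. We shall prove that $a_1=2$ and that
$$(\forall d\geq2)\quad1+\frac2{d+1}\leq a_d\leq\min\Big\{1.99,\;1+\frac{5\ln d}{\sqrt d}\Big\}.\tag{1.4}$$
Thus the Euclidean law already fails in the plane. Each finite dimension gains a power of the logarithm over summability, but no such gain is common to all finite dimensions. The same bounds govern a polynomial rate for the increments of the Bregman proximal point algorithm with unbounded steps.

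The main contribution is the construction behind the right-hand inequality in (1.4). It uses one kernel and a constant step, and the kernel is built together with the objective. No lower bound is claimed for a prescribed kernel such as the entropy, and we do not determine $a_d$ exactly when $d\geq2$.

Section 2 contains the construction (Theorem 2.9) and the improved rate (Theorem 2.12). Their consequences are drawn in Section 3.

## 2 Main results

### 2.1 Notation and definitions

The scalar product of $\mathcal X$ is $\langle\cdot\mid\cdot\rangle$, its closed unit ball is $\mathsf B$, and $\mathbb N=\{0,1,\ldots\}$. We write $\Gamma_0(\mathcal X)$ for the class of proper lower semicontinuous convex functions on $\mathcal X$. If $g\in\Gamma_0(\mathcal X)$ is differentiable at $y$, then
$$D_g(x,y)=g(x)-g(y)-\langle x-y\mid\nabla g(y)\rangle.$$
A real-valued, differentiable, strictly convex function on $\mathcal X$ is a Legendre function. Other terms from convex analysis are as in [5].

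**Algorithm 2.1.** In Problem 1.1, let $\alpha\in\left]0,+\infty\right[$. For every $n\in\mathbb N$, let $\gamma_n>0$, and let $f_n\in\Gamma_0(\mathcal X)$ be differentiable on $\operatorname{int}\operatorname{dom}f$, with $\operatorname{dom}f_n=\operatorname{dom}f$ and $D_{f_n}\geq\alpha D_f$. Assume the following:

- [a] $\inf_n\gamma_n>0$ and $\sup_n\kappa\gamma_n\leq\alpha$.
- [b] $(\forall n\in\mathbb N)$ $D_{f_{n+1}}\leq(1+\eta_n)D_{f_n}$, where $\eta_n\geq0$ and $\sum_n\eta_n<+\infty$.

An *orbit* is a sequence $(x_n)_{n\in\mathbb N}$ in $C$ that satisfies (1.2).

This covers all the finite-dimensional sequences considered in [8, Theorem 3.9]. We shall need a known interpolation result [3, 18], whose short proof we include.

**Lemma 2.2.** *Let $(x_n,x_n^*,h_n)_{n\in\mathbb N}$ be a sequence in $\mathcal X\times\mathcal X\times\mathbb R$ and let $c>0$ satisfy*
$$(\forall(k,n)\in\mathbb N^2)\quad h_k-h_n-\langle x_k-x_n\mid x_n^*\rangle\geq c\|x_k^*-x_n^*\|^2.$$
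*Then there is a convex function $h\colon\mathcal X\to\mathbb R$ with a Lipschitzian gradient such that $h(x_n)=h_n$ and $\nabla h(x_n)=x_n^*$ for every $n$.*

*Proof.* Set $g(x^*)=\sup_k\big(\langle x_k\mid x^*\rangle-h_k+c\|x^*-x_k^*\|^2\big)$. By assumption, the supremum at $x_n^*$ is attained for $k=n$. Hence $g\in\Gamma_0(\mathcal X)$, $g(x_n^*)=\langle x_n\mid x_n^*\rangle-h_n$, and $x_n\in\partial g(x_n^*)$. Since $g$ is strongly convex, its conjugate $h$ has the required properties. ∎

### 2.2 From chains to slow orbits

Our orbits will linger near a point $y_i$, where the gradient of the objective is a small multiple of $-u_i$, and then jump to $y_{i+1}$. In the next definition, [c] will make the objective convex, and [c] and [d] will make the kernel convex.

**Definition 2.3.** Let $a>1$. A *chain of order $a$* is a sequence $(y_i,u_i,\delta_i,m_i)_{i\in\mathbb N}$ in $\mathcal X\times\mathcal X\times\left]0,+\infty\right[^2$ such that, for some $v\in\mathcal X$, some $\Omega\geq1$, and all $i<j$ in $\mathbb N$, the following hold:

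- [a] $(y_i)_{i\in\mathbb N}$ converges, $(u_i)_{i\in\mathbb N}$ is bounded, and $\langle v\mid u_i\rangle=1$.
- [b] $\delta_i\leq m_i$, $\delta_i\leq\Omega\delta_{i+1}$, $\sum_l\delta_l<+\infty$, and $\inf_l(l+1)^a\delta_l\min\{m_l,m_{l+1}\}>0$.
- [c] $\langle y_j-y_i\mid u_i\rangle\geq2m_i$ and $\langle y_j-y_i\mid u_j\rangle\leq\Omega\sum_{l=i}^{j-1}m_l$.
- [d] $\langle y_{i+1}-y_i\mid u_{i+1}\rangle\geq m_i$ and $\sum_{l=i+1}^j\delta_l\langle y_l-y_i\mid u_l\rangle\geq0$.

**Proposition 2.4.** *Suppose that $\mathcal X$ contains a chain of order $a$. Then there exist a coercive convex function $\theta\colon\mathcal X\to\mathbb R$ and a supercoercive strictly convex function $h\colon\mathcal X\to\mathbb R$, both with Lipschitzian gradients, and a sequence $(x_n)_{n\in\mathbb N}$ converging to a minimizer of $\theta$, such that the following hold:*

- (i) $(\forall n\in\mathbb N)$ $\nabla h(x_n)=\nabla h(x_{n+1})+\nabla\theta(x_{n+1})$.
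- (ii) $(\forall n\geq2)$ $\theta(x_n)-\min\theta(\mathcal X)\geq1/(n\ln^an)$.
- (iii) *There is a strictly increasing sequence $(n_i)_{i\in\mathbb N}$ in $\mathbb N$ such that, for every $i\in\mathbb N$,*
$$\nabla h(x_{n_i})=\nabla h(x_{n_{i+1}})+(n_{i+1}-n_i)\nabla\theta(x_{n_{i+1}})\quad\text{and}\quad D_h(x_{n_i},x_{n_{i+1}})\geq(i+1)^{-a}.$$

*Proof.* Put $U=\sup_i\|u_i\|$ and $\Lambda=2\Omega+7$.

*Step 1: The sequence.* Starting from $T_0=1$, define
$$\mu_i=\frac{\delta_i}{T_i},\qquad\widehat\mu_{i+1}=\frac{\mu_i}\Lambda\min\Big\{1,\frac{m_i}{m_{i+1}}\Big\},\qquad T_{i+1}=\Big\lceil\frac{\delta_{i+1}}{\widehat\mu_{i+1}}\Big\rceil.$$
By [b], $\delta_{i+1}/\widehat\mu_{i+1}\geq(\Lambda/\Omega)T_i\geq2T_i$. Hence $T_i\geq2^i$ and $\widehat\mu_{i+1}/2\leq\mu_{i+1}\leq\widehat\mu_{i+1}$. It follows that
$$\mu_{i+1}\leq\frac{\mu_i}\Lambda\qquad\text{and}\qquad\frac{\mu_i\min\{m_i,m_{i+1}\}}{2\Lambda}\leq\mu_{i+1}m_{i+1}\leq\frac{\mu_im_i}\Lambda.\tag{2.1}$$
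Split $\mathbb N$ into consecutive blocks of lengths $T_0,T_1,\ldots$. Let $i(n)$ be the index of the block that contains $n$, and let $n_i$ be the last element of block $i$. Put $\nu_n=\mu_{i(n)}$, $\tau_n=\sum_{l=0}^n\nu_l$, and $\sigma_i=\tau_{n_i}=\delta_0+\cdots+\delta_i$. For $n$ in block $i$, define
$$x_n=y_i+\tau_nv,\qquad g_n=-\mu_iu_i,\qquad e_n=\mu_i(m_i+\sigma_i-\tau_n),\qquad x_n^*=-\sum_{l=0}^ng_l.\tag{2.2}$$
Then $\mu_im_i\leq e_n\leq2\mu_im_i$. Moreover, $e_n\to0$, $g_n\to0$, and $(x_n)_{n\in\mathbb N}$ has a limit $\overline x$.

*Step 2: The objective.* Let $n$ be in block $i$ and let $k$ be in block $j$. By (2.2) and [a],
$$E:=e_k-e_n-\langle x_k-x_n\mid g_n\rangle=e_k+\mu_i\big(\langle y_j-y_i\mid u_i\rangle+\tau_k-\sigma_i-m_i\big).$$
If $j=i$, then $E=0$ and $g_k=g_n$. If $j>i$, then $\tau_k\geq\sigma_i$, and [c] gives $E\geq\mu_im_i$.

Now let $j<i$. Then $\sigma_i-\tau_k\leq\sum_{l=j}^im_l$. In addition, (2.1) gives $\mu_im_l\leq\Lambda^{l-i}\mu_lm_l\leq\Lambda^{l-i}\mu_jm_j$ for $j\leq l<i$. Thus, by [c],
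$$E\geq\mu_jm_j-(\Omega+1)\sum_{l=j}^{i-1}\mu_im_l-2\mu_im_i\geq\Big(1-\frac{\Omega+3}{\Lambda-1}\Big)\mu_jm_j=\frac{\mu_jm_j}2.$$

Since $\mu_l\leq\delta_l\leq m_l$ for every $l$, and $\|g_k-g_n\|\leq2U\mu_{\min\{i,j\}}$, we obtain $E\geq\|g_k-g_n\|^2/(8U^2)$ in all three cases. Lemma 2.2 provides a convex function $\theta$ with a Lipschitzian gradient such that $\theta(x_n)=e_n$ and $\nabla\theta(x_n)=g_n$. By continuity, $\nabla\theta(\overline x)=0$ and $\min\theta(\mathcal X)=\theta(\overline x)=0$. Adding to $\theta$ the squared distance to a closed ball that contains $(x_n)_{n\in\mathbb N}$ preserves these properties and makes $\theta$ coercive.

*Step 3: The kernel.* Set $\zeta_n=\sum_{l=0}^n\big(\nu_l\langle x_l\mid u_{i(l)}\rangle-\nu_l^2/2\big)$, $h_n=\langle x_n\mid x_n^*\rangle-\zeta_n$, and
$$\Delta(k,n)=h_k-h_n-\langle x_k-x_n\mid x_n^*\rangle=\zeta_n-\zeta_k-\langle x_k\mid x_n^*-x_k^*\rangle.$$
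When (2.2) is inserted, the terms that involve $\tau$ telescope, and we get
$$\Delta(k,n)=\frac{(\tau_k-\tau_n)^2}2+\begin{cases}\sum_{l=k+1}^n\nu_l\langle y_{i(l)}-y_{i(k)}\mid u_{i(l)}\rangle,&\text{if }k\leq n;\\[1mm]\sum_{l=n+1}^k\nu_l\langle y_{i(k)}-y_{i(l)}\mid u_{i(l)}\rangle,&\text{if }k>n.\end{cases}\tag{2.3}$$
The second sum is nonnegative by [c]. The first is a convex combination of two consecutive partial sums from [d], the empty sum included, so it is nonnegative as well. Therefore
$$\Delta(k,n)\geq(\tau_k-\tau_n)^2/2\qquad\text{and}\qquad\|x_k^*-x_n^*\|^2\leq2U^2\Delta(k,n).\tag{2.4}$$

To obtain strict convexity, consider for $j\geq1$ the function $\chi_j=\frac12\max\{\|\cdot-\overline x\|-1/j,0\}^2$, whose gradient is $1$-Lipschitzian. The numbers $D_{\chi_j}(x_k,x_n)$ are bounded. They vanish if $k=n$, and also if $k$ and $n$ both exceed some integer $J$ depending on $j$. For the remaining pairs, (2.4) gives $\Delta(k,n)\geq\nu_{J+1}^2/2$. We can thus pick $c_j\in\left]0,2^{-j}\right]$ such that $c_jD_{\chi_j}(x_k,x_n)\leq2^{-j-1}\Delta(k,n)$ for all $k$ and $n$.

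The function $\chi=\sum_{j\geq1}c_j\chi_j$ is supercoercive and has a $1$-Lipschitzian gradient. It is strictly convex, being a strictly increasing and strictly convex function of $\|\cdot-\overline x\|$. By [5, Theorem 18.15],
$$\|\nabla\chi(x_k)-\nabla\chi(x_n)\|^2\leq2D_\chi(x_k,x_n)\leq\Delta(k,n).$$
Together with (2.4), this yields
$$\big\|\big(x_k^*-\nabla\chi(x_k)\big)-\big(x_n^*-\nabla\chi(x_n)\big)\big\|^2\leq(8U^2+4)\big(\Delta(k,n)-D_\chi(x_k,x_n)\big).$$
Apply Lemma 2.2 to $\big(x_n,\,x_n^*-\nabla\chi(x_n),\,h_n-\chi(x_n)\big)_{n\in\mathbb N}$ and add $\chi$ to the resulting function. We obtain a supercoercive strictly convex function $h$ with a Lipschitzian gradient, such that $\nabla h(x_n)=x_n^*$ and $D_h(x_k,x_n)=\Delta(k,n)$. Now (i) and the identity in (iii) follow from (2.2).

*Step 4: The estimates.* Let $n\geq2$ be in block $i$. Then $i\geq1$ and $n\geq T_{i-1}\geq2^{i-1}$. By (2.1) and [b], there is a constant $c>0$, independent of $n$, such that
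$$ne_n\geq T_{i-1}\mu_im_i\geq\frac{\delta_{i-1}\min\{m_{i-1},m_i\}}{2\Lambda}\geq\frac c{i^a}\geq\frac c{(2\log_2n)^a}.$$
Next, (2.3), [d], and [b] give, for every $i\in\mathbb N$,
$$D_h(x_{n_i},x_{n_{i+1}})\geq\delta_{i+1}\langle y_{i+1}-y_i\mid u_{i+1}\rangle\geq\delta_im_i/\Omega\geq c(i+1)^{-a}.$$
Multiplying $\theta$ and $h$ by the same large constant preserves the identities and yields (ii) and (iii). ∎

### 2.3 Self-similar chains

We generate chains by iterating a finite configuration. The key point is that the same coordinates are reused at every scale, so the dimension does not grow.

**Definition 2.5.** Let $M\geq2$ be an integer, let $r\in[M^{-1/2},1[$, and let $W>0$. For each digit $p\in\{0,\ldots,M-1\}$, let $(\lambda_p,\xi_p,\omega_p)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^{d-1}$. For digits $p$ and $q$, put
$$G(p,q)=\lambda_q-\lambda_p+\langle\xi_q-\xi_p\mid\omega_p\rangle,$$
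$$\varepsilon(p,q)=r^2W+\frac r{1-r}\Big(\max_l|\langle\xi_l\mid\omega_p-\omega_q\rangle|+\max_l|\langle\xi_q-\xi_p\mid\omega_l\rangle|\Big).$$
These data form a *pattern in dimension $d$* if the following hold:

- [a] $|G(p,q)|+\varepsilon(p,q)\leq W$ whenever $p\neq q$.
- [b] $G(p,q)>\varepsilon(p,q)$ whenever $p<q$.
- [c] $\sum_{l=p+1}^q\big(G(l,p)+\varepsilon(l,p)\big)<0$ whenever $p<q$.

The *exponent* of the pattern is the number $b\in\left]0,1\right]$ such that $r^2=M^{-b}$.

**Proposition 2.6.** *Suppose that there is a pattern of exponent $b$ in dimension $d$, and let $a>1+b$. Then $\mathbb R^d$ contains a chain of order $a$.*

*Proof. Step 1: A self-similar family.* For $t\in[0,1[$, write $p=\lfloor Mt\rfloor$ and $t'=Mt-p$. By the contraction principle, applied successively, there are unique bounded maps $\xi$, $\omega$, and $\lambda$ on $[0,1[$ such that
$$\xi(t)=\xi_p+r\xi(t'),\qquad\omega(t)=\omega_p+r\omega(t'),\qquad\lambda(t)=\lambda_p+r^2\lambda(t')-r\langle\xi(t')\mid\omega_p\rangle.\tag{2.5}$$
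They have limits as $t\uparrow1$, because the three contractions preserve this property. Moreover, $(1-r)\xi(t)$ is a convex combination of the vectors $\xi_l$, and $(1-r)\omega(t)$ is a convex combination of the vectors $\omega_l$. Define
$$y(t)=(\lambda(t),\xi(t)),\qquad u(t)=(1,\omega(t)),\qquad H(s,t)=\langle y(t)-y(s)\mid u(s)\rangle.$$
If $s$ and $t$ have first digits $p$ and $q$ in base $M$, expanding (2.5) gives
$$H(s,t)=G(p,q)+r^2H(s',t')+r\langle\xi(t')\mid\omega_p-\omega_q\rangle+r\langle\xi_q-\xi_p\mid\omega(s')\rangle.\tag{2.6}$$
For $p=q$ this reduces to $H(s,t)=r^2H(s',t')$. By Definition 2.5[a], the finite number $\sup|H|$ is therefore at most $(1-r^2)W+r^2\sup|H|$. Hence $|H|\leq W$.

For $s\neq t$, let $k(s,t)$ be the number of leading digits that $s$ and $t$ share. If $k=k(s,t)$ and the next digits of $s$ and $t$ are $p$ and $q$, then (2.6) yields
$$\big|H(s,t)-r^{2k}G(p,q)\big|\leq r^{2k}\varepsilon(p,q)\qquad\text{and}\qquad|H(s,t)|\leq r^{2k}W.\tag{2.7}$$

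*Step 2: Sampling.* Fix an integer $Q\geq2$ such that $(1+b)Q/(Q-1)\leq a$. For every $g\in\mathbb N$, cut $[1-M^{-g},1-M^{-g-1}[$ into intervals of length $M^{-Q(g+1)}$. List all these intervals from left to right as $I_i=[t_i,t_{i+1}[$, $i\in\mathbb N$. Each $I_i$ is $M$-adic, that is, it consists of all the numbers with a given string of leading digits. Set
$$\delta_i=t_{i+1}-t_i,\qquad k_i=k(t_i,t_{i+1}),\qquad m_i=r^{2k_i}.$$
The sequence $(\delta_i)_{i\in\mathbb N}$ is nonincreasing and summable, and $\delta_i\leq M^Q\delta_{i+1}$. Since $\delta_i\leq M^{-k_i}$, we have $m_i\geq\delta_i^b\geq\delta_i$.

If $I_i$ arises at stage $g$, counting the intervals of the preceding stage shows that $i+1\geq M^{(Q-1)g}$. Hence $\delta_i\geq M^{-Q}(i+1)^{-Q/(Q-1)}$. As $\delta_i\min\{m_i,m_{i+1}\}\geq\delta_{i+1}^{1+b}$, Definition 2.3[b] holds for every $\Omega\geq M^Q$.

Let $c>0$ be the smallest of the numbers $G(p,q)-\varepsilon(p,q)$ and $-G(p+1,p)-\varepsilon(p+1,p)$, over all digits $p<q$. Put
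$$y_i=\frac2c\,y(t_i),\qquad u_i=u(t_i),\qquad v=(1,0),\qquad\Omega=\max\{M^Q,2W/c\}.$$
Definition 2.3[a] is then clear. For $i<j$ we have $k(t_i,t_j)=\min_{i\leq l<j}k_l$, so (2.7) gives
$$H(t_i,t_j)\geq cm_i\qquad\text{and}\qquad-H(t_j,t_i)\leq W\max_{i\leq l<j}m_l.$$
This proves Definition 2.3[c].

*Step 3: Definition 2.3[d].* Fix $i\in\mathbb N$. Since $t_i$ and $t_{i+1}$ are the endpoints of an $M$-adic interval, their first differing digits are consecutive. Thus (2.7) gives $-H(t_{i+1},t_i)\geq cm_i$, which implies the first inequality.

For $s\in[t_{i+1},1[$, let $k=k(s,t_i)$, let $q>p$ be the next digits of $s$ and $t_i$, and set
$$\Phi(s)=r^{2k}\big(G(q,p)+\varepsilon(q,p)\big).$$
By (2.7), $H(s,t_i)\leq\Phi(s)$. For $l>i$, the function $\Phi$ is constant on $I_l$, because $I_l$ is $M$-adic and does not contain $t_i$.

The nonempty level sets of $k(\cdot,t_i)$ partition $[t_{i+1},1[$ into finitely many intervals. On each of them $k$ and $p$ are fixed, while $q$ runs through $p+1,\ldots,M-1$ on successive subintervals of equal length. By Definition 2.5[c], the integral of $\Phi$ over any initial segment of such an interval is nonpositive. Consequently,
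$$(\forall j>i)\quad\sum_{l=i+1}^j\delta_lH(t_l,t_i)\leq\int_{t_{i+1}}^{t_{j+1}}\Phi(s)\,ds\leq0,$$
which is the second inequality. ∎

We now exhibit two patterns. In the first, the sum of $G$ over consecutive digits is close to $1$, whereas $|G|$ never exceeds $5/6$. This leaves room to take $r^2>1/M$.

**Example 2.7.** *There is a pattern of exponent $b<0.99$ in dimension $2$.*

Take $M=45000$, $r=1/200$, and $W=7/8$, so that $r^2W=63/(64M)$. For a digit $p$, put $\sigma=p/M$ and
$$\lambda_p=\sigma-\sigma^2/2+\sigma^3/3,\qquad\xi_p=\sigma,\qquad\omega_p=\sigma(1-\sigma).$$
Let $q\neq p$, $\Delta=(q-p)/M$, and $x=|\Delta|\in[1/M,1]$. A direct computation gives
$$G(p,q)=\Delta+(2\sigma-1)\Delta^2/2+\Delta^3/3.$$
Since $\sigma$ and $\sigma+\Delta$ lie in $[0,1]$, we have $\operatorname{sign}(\Delta)(2\sigma-1)\in[-1,1-2x]$. Therefore
$$x-\frac{x^2}2\leq\operatorname{sign}(\Delta)\,G(p,q)\leq x+\frac{x^2}2-\frac{2x^3}3\leq\frac56,$$
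the last polynomial being increasing on $[0,1]$. On the other hand,
$$\varepsilon(p,q)\leq\frac{63}{64M}+\frac1{199}\Big(x+\frac x4\Big)\leq\frac{63}{64M}+\frac x{100}.$$
This gives Definition 2.5[a]. The concave function $x\mapsto0.99x-x^2/2$ exceeds $63/(64M)$ at $1/M$ and at $1$, hence on $[1/M,1]$. Thus $\operatorname{sign}(q-p)G(p,q)>\varepsilon(p,q)$, which gives [b] and [c]. Finally, $b=\ln40000/\ln45000<0.99$.

The second pattern exploits the fact that Definition 2.5[c] constrains only partial sums.

**Example 2.8.** *For every integer $L\geq15$, there is a pattern of exponent $b=2\log_2(10L)/L$ in dimension $4L^2+3L+1$.*

Take $M=2^L$, $r=1/(10L)$, $W=2L$, and $K=4L+3$. Since $L\geq15$, we have $Mr^2\geq1$. Index the coordinates of $\mathbb R^{LK}$ by $\{0,\ldots,L-1\}\times\mathbb Z/K\mathbb Z$, denote the canonical basis by $(\mathsf e_{k,j})$, and set
$$\lambda_p=0,\qquad\xi_p=\sum_{k=0}^{L-1}\mathsf e_{k,\lfloor p/2^k\rfloor},\qquad\omega_p=\mathsf e_{0,p}+2\sum_{k=0}^{L-1}\mathsf e_{k,\lfloor p/2^k\rfloor+1}.$$
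With congruences taken modulo $K$,
$$\langle\xi_q\mid\omega_p\rangle=\mathbf 1[q\equiv p]+2\sum_{k=0}^{L-1}\mathbf 1\big[\lfloor q/2^k\rfloor\equiv\lfloor p/2^k\rfloor+1\big].$$
This number lies in $[0,2L]$, since the first indicator and the one for $k=0$ exclude each other. We have $G(p,q)=\langle\xi_q\mid\omega_p\rangle-1$ and
$$\varepsilon(p,q)\leq\frac1{50L}+\frac{4L}{10L-1}<\frac12,$$
so Definition 2.5[a] holds.

Let $p<q$. If $k$ is the highest binary position at which $p$ and $q$ differ, then $\lfloor q/2^k\rfloor=\lfloor p/2^k\rfloor+1$. Hence $G(p,q)\geq1$, and [b] holds.

To check [c], fix $k$ and let $Z$ be the set of integers $l\in\left]p,q\right]$ such that $\lfloor p/2^k\rfloor\equiv\lfloor l/2^k\rfloor+1$. Every $l\in Z$ satisfies $\lfloor l/2^k\rfloor-\lfloor p/2^k\rfloor\geq K-1$. So $(l,j)\mapsto l-j2^k$ maps $Z\times\{0,\ldots,K-2\}$ into $\left]p,q\right]$. This map is injective, since the residue of $\lfloor(l-j2^k)/2^k\rfloor$ determines $j$. Thus $Z$ has at most $(q-p)/(K-1)$ elements. Furthermore, at most $(q-p)/K$ integers in $\left]p,q\right]$ are congruent to $p$. Altogether,
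$$\sum_{l=p+1}^qG(l,p)\leq\Big(\frac{2L+1}{K-1}-1\Big)(q-p)=-\frac{q-p}2,$$
and [c] follows from $\varepsilon<1/2$.

We can now state the lower bound. Set
$$\beta_1=2\qquad\text{and}\qquad(\forall d\geq2)\quad\beta_d=\min\Big\{1.99,\;1+\frac{5\ln d}{\sqrt d}\Big\}.$$

**Theorem 2.9.** *Let $a>\beta_d$. Then there exist $\theta$, $h$, and $(x_n)_{n\in\mathbb N}$ with all the properties listed in Proposition 2.4. In particular,*
$$(\forall n\geq2)\quad\theta(x_n)-\min\theta(\mathcal X)\geq\frac1{n\ln^an}.$$
*The sequence $(x_n)_{n\in\mathbb N}$ is an orbit of Algorithm 2.1, with $\alpha=1$, $\gamma_n\equiv1$, and a fixed Legendre kernel $f_n\equiv f$, in each of the following settings:*

- (i) $\varphi=\theta$, $\psi=0$, $f=h$, *and any* $\kappa\in[0,1]$.
- (ii) $\varphi=0$, $\psi=\theta$, $f=h+\theta$, *and* $\kappa=1$.

*Proof.* We first produce a chain of order $a$, noting that a chain in a subspace is a chain in $\mathcal X$.

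If $d=1$, take $u_i=v=1$, $\delta_i=m_i=(i+1)^{-a/2}$, $y_i=2\sum_{l<i}\delta_l$, and $\Omega=2^{a/2}$.

If $d\geq2$ and $a>1.99$, use Example 2.7 and Proposition 2.6. This settles the range $2\leq d<961$, on which $5(\ln d)/\sqrt d>1$.

If $d\geq961$ and $a>1+5(\ln d)/\sqrt d$, let $L=\lfloor(\sqrt d-1)/2\rfloor$. Then $L\geq15$, $4L^2+3L+1\leq d$, $L\geq0.45\sqrt d$, and $10L\leq d^{3/4}$. Hence $2\log_2(10L)/L\leq5(\ln d)/\sqrt d$, and we use Example 2.8 and Proposition 2.6.

Now apply Proposition 2.4. Its item (i) is (1.2) in setting (i). In setting (ii), it reads $\nabla f(x_n)-\nabla\theta(x_n)=\nabla f(x_{n+1})$, and (1.1) holds because $D_f=D_h+D_\theta$. ∎

### 2.4 An improved rate for arbitrary kernels

The converse rests on a count of the cuts that a bounded convex set can undergo.

**Lemma 2.10.** *Let $(y_k)_{k\in\mathbb N}$ be a bounded sequence in $\mathcal X$, let $(L_k)_{k\in\mathbb N}$ be affine functions with uniformly bounded gradients, and let $(w_k)_{k\in\mathbb N}$ be in $[0,+\infty[$. Suppose that $\sup_j\sum_{k<j}L_k(y_j)<+\infty$ and that, whenever $k<j$,*
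$$L_k(y_j)\geq0\qquad\text{and}\qquad L_k(y_j)-L_k(y_k)\geq w_k.$$
*Then $\sum_kw_k^t<+\infty$ for every $t>(d+1)/(d+3)$.*

*Proof.* Put $s=(d+1)/(d+3)$. Let $R$ bound the numbers $\|y_k\|$, $\|\nabla L_k\|$, and $\sum_{k<j}L_k(y_j)$. Then $w_k\leq2R^2$. Below, $c$ denotes positive constants that depend only on $d$ and $R$.

Select any $N\geq2$ indices at which $w_k>0$, together with one larger index, and relabel them $1,\ldots,N+1$ in increasing order. The hypotheses persist with the same $R$. We claim that
$$\sum_{k=1}^Nw_k^s\leq c\ln N.\tag{2.8}$$
This suffices, since it shows that the positive terms of $(w_k)_{k\in\mathbb N}$ can be arranged in nonincreasing order, with the $N$th at most $(c\ln N/N)^{1/s}$.

The sets $K_k=\operatorname{conv}\{y_k,\ldots,y_{N+1}\}+N^{-1}\mathsf B$ are nested, and their volumes lie between $N^{-d}\operatorname{vol}\mathsf B$ and $(R+1)^d\operatorname{vol}\mathsf B$. Hence $\{1,\ldots,N+1\}$ splits into at most $c\ln N$ intervals $\{p,\ldots,q\}$ such that $\operatorname{vol}K_p\leq2\operatorname{vol}K_q$. It is enough to show that $\sum_{p\leq k<q}w_k^s\leq c$ for each of them.

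By John's theorem [13], there are a point $z$ and an ellipsoid $E$ centered at $0$ such that $z+E\subset K_q\subset z+dE$. Since $K_p+E\subset2K_p-z$,
$$\operatorname{vol}(K_p+E)\leq2(2d)^d\operatorname{vol}E.\tag{2.9}$$
For $p\leq k<q$, put $\delta_k=\max_{x\in E}\langle x\mid\nabla L_k\rangle>0$ and $\varepsilon_k=w_k/\delta_k$. On $K_q$ we have $L_k\geq-R/N$ and $\sum_{p\leq k<q}L_k\leq2R$. Thus $\delta_k\leq L_k(z)+R/N$, and
$$\sum_{p\leq k<q}\delta_k\leq3R.\tag{2.10}$$

The point $\widetilde y_k=y_k-\nabla L_k/(N\|\nabla L_k\|)$ lies in $K_k$, and $L_k\geq L_k(\widetilde y_k)+w_k$ on $K_{k+1}$. Consequently,
$$\big\{\widetilde y_k+x\;\big|\;x\in E,\ \langle x\mid\nabla L_k\rangle<w_k-\delta_k\big\}\subset(K_k+E)\smallsetminus(K_{k+1}+E).$$
The sets on the left are therefore pairwise disjoint subsets of $K_p+E$. A linear map that sends $E$ onto $\mathsf B$ sends the $k$th set onto one that contains a cap of a unit ball of height $\varepsilon=\min\{1,\varepsilon_k\}$. This cap contains a cone of height $\varepsilon$ and base radius $\sqrt\varepsilon$. So (2.9) yields
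$$\sum_{p\leq k<q}\min\{1,\varepsilon_k\}^{(d+1)/2}\leq c.\tag{2.11}$$
In particular, at most $c$ indices have $\varepsilon_k>1$, and their contribution is bounded. For the other indices, since $s/(1-s)=(d+1)/2$, Hölder's inequality, (2.10), and (2.11) give
$$\sum(\delta_k\varepsilon_k)^s\leq\Big(\sum\delta_k\Big)^s\Big(\sum\varepsilon_k^{(d+1)/2}\Big)^{1-s}\leq c.$$
This proves (2.8). ∎

Every stretch of an orbit defines such a cut, even when the kernels vary.

**Proposition 2.11.** *Let $(x_n)_{n\in\mathbb N}$ be an orbit of Algorithm 2.1. Then $(x_n)_{n\in\mathbb N}$ is bounded and $e_n\downarrow0$. Furthermore, there exist $c>0$ and affine functions $(A_n)_{n\in\mathbb N}$ with uniformly bounded coefficients such that, whenever $n<m\leq j$, the following hold:*

- (i) $(A_m-A_n)(x_n)\leq-cD_f(x_n,x_m)$.
- (ii) $(A_m-A_n)(x_j)\geq c\sum_{k=n+1}^m(e_k-e_m)\geq0$.

*Proof.* Define the affine function
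$$\ell_n\colon x\mapsto D_{f_n}(x_{n+1},x_n)+\langle x-x_{n+1}\mid\nabla f_n(x_{n+1})-\nabla f_n(x_n)\rangle.$$
On $\operatorname{dom}f$, it coincides with $D_{f_n}(\cdot,x_n)-D_{f_n}(\cdot,x_{n+1})$. By (1.2) and convexity, for every $x\in\mathcal X$,
$$\gamma_n\big(\varphi(x_{n+1})-\varphi(x)\big)\leq\langle x-x_{n+1}\mid\nabla f_n(x_{n+1})-\nabla f_n(x_n)+\gamma_n\nabla\psi(x_n)\rangle,$$
$$\psi(x_{n+1})-\psi(x)\leq D_\psi(x_{n+1},x_n)-\langle x-x_{n+1}\mid\nabla\psi(x_n)\rangle.$$
Since $\gamma_nD_\psi\leq\alpha D_f\leq D_{f_n}$ on $C\times C$, it follows that
$$\gamma_n\big(\theta(x_{n+1})-\theta(x)\big)\leq\ell_n(x).\tag{2.12}$$
As $\ell_n(x_n)\leq0$, the gaps are nonincreasing, and the orbit is bounded by coercivity.

Put $\gamma=\inf_n\gamma_n$, $\pi_n=\prod_{k<n}(1+\eta_k)$, and $\pi_\infty=\lim\pi_n<+\infty$. Set $A_n=\sum_{k<n}\ell_k/\pi_k$ and $V_n=D_{f_n}(\cdot,x_n)/\pi_n$. By Algorithm 2.1[b], $V_{n+1}\leq V_n-\ell_n/\pi_n$ on $\operatorname{dom}f$. Hence
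$$(\forall n\leq m)\quad A_m-A_n\leq V_n-V_m\quad\text{on }\operatorname{dom}f.\tag{2.13}$$
With $c=\min\{\alpha,\gamma\}/\pi_\infty$, we obtain (i) by evaluating (2.13) at $x_n$, and (ii) by summing (2.12) at $x=x_j$.

Finally, let $z\in\operatorname{int}\operatorname{dom}f$ minimize $\theta$, and choose $\rho>0$ and $\sigma>0$ such that $V_0\leq\sigma$ on $z+\rho\mathsf B$. By (2.13), $A_m\leq\sigma$ on this ball. By (2.12), $A_m(z)\geq c\sum_{k=1}^me_k\geq0$. Therefore $A_m(z)\in[0,\sigma]$, $\|\nabla A_m\|\leq\sigma/\rho$, and $e_n\to0$. ∎

**Theorem 2.12.** *Let $(x_n)_{n\in\mathbb N}$ be an orbit of Algorithm 2.1 and let $t\in\left](d+1)/(d+3),1\right]$. Then the following hold:*

- (i) $\sum_kD_f(x_{n_k},x_{n_{k+1}})^t<+\infty$ *for every strictly increasing sequence $(n_k)_{k\in\mathbb N}$ in $\mathbb N$.*
- (ii) $\sum_{n\geq1}(ne_n)^t/n<+\infty$.

*Proof.* (i): By Proposition 2.11, Lemma 2.10 applies to $y_k=x_{n_k}$, $L_k=A_{n_{k+1}}-A_{n_k}$, and
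$$w_k=cD_f(x_{n_k},x_{n_{k+1}})+c\sum_{n=n_k+1}^{n_{k+1}}(e_n-e_{n_{k+1}}).\tag{2.14}$$
Hence $\sum_kw_k^t<+\infty$, which implies (i).

(ii): Set $r_l=2^l(e_{2^l}-e_{2^{l+1}})$. When $n_k=2^{l-1}$ and $n_{k+1}=2^{l+1}$, the sum in (2.14) is at least $r_l/2$. Applying the above with $n_k=4^k$ and with $n_k=2\cdot4^k$, we get $\sum_lr_l^t<+\infty$. Since $e_n\to0$, we have $2^ke_{2^k}=\sum_{l\geq k}2^{k-l}r_l$. As $t\leq1$, we conclude that
$$\sum_{n\geq1}n^{t-1}e_n^t\leq\sum_{k\in\mathbb N}(2^ke_{2^k})^t\leq\sum_{k\in\mathbb N}\sum_{l\geq k}2^{(k-l)t}r_l^t\leq\frac1{1-2^{-t}}\sum_{l\in\mathbb N}r_l^t<+\infty.\qquad∎$$

## 3 Consequences

### 3.1 The critical exponent

For $t=1$, Theorem 2.12(ii) is the summability property of [8]. Smaller values of $t$ give the logarithmic gain.

**Corollary 3.1.** *The following hold:*

- (i) *Let $0<a<1+2/(d+1)$. For every orbit of Algorithm 2.1, the set $Z=\{n\geq2\mid e_n\geq1/(n\ln^an)\}$ has logarithmic density zero, that is, $\sum_{n\in Z,\,n\leq N}1/n=o(\ln N)$.*
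- (ii) *$1+2/(d+1)\leq a_d\leq\beta_d$. In particular, $a_1=2$, $1<a_d<2$ for every $d\geq2$, and $a_d\to1$ as $d\to+\infty$.*

*Proof.* (i): Choose $t\in\left](d+1)/(d+3),1\right]$ such that $at<1$. By Theorem 2.12(ii),
$$\sum_{n\in Z,\,n\leq N}\frac1n\leq(\ln N)^{at}\sum_{n\geq1}\frac{(ne_n)^t}n=o(\ln N).$$

(ii): In (i), the complement of $Z$ is infinite, so $\varliminf n(\ln n)^{a'}e_n=0$ for every $a'<a$. This gives the first inequality. The second follows from Theorem 2.9. ∎

### 3.2 The proximal point algorithm with unbounded steps

When $\psi=0$ and $\kappa=0$, Algorithm 2.1 places no upper bound on the step sizes. The same exponents then appear on a polynomial scale.

**Corollary 3.2.** *Consider Algorithm 2.1 with $\psi=0$ and $\kappa=0$. Then the following hold:*

- (i) *If $1\leq a<1+2/(d+1)$, every orbit satisfies $\min_{k\leq n}D_f(x_k,x_{k+1})=o(n^{-a})$.*
- (ii) *If $a>\beta_d$, there are a problem, a fixed Legendre kernel $f$, and step sizes for which a convergent orbit satisfies $D_f(x_n,x_{n+1})\geq(n+1)^{-a}$ for every $n\in\mathbb N$.*
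- (iii) *If $d\geq2$, the orbit in (ii) can be chosen to have infinite Bregman length: $\sum_n\sqrt{D_f(x_n,x_{n+1})}=+\infty$.*

*Proof.* (i): By Theorem 2.12(i) with $n_k=k$ and $t=1/a$, the nonincreasing sequence $\big(\min_{k\leq n}D_f(x_k,x_{k+1})^{1/a}\big)_{n\in\mathbb N}$ is summable, hence $o(1/n)$.

(ii): In Theorem 2.9, take the subsequence of Proposition 2.4(iii), with $f=h$ and $\gamma_i=n_{i+1}-n_i$.

(iii): Take $a=2$ in (ii). ∎

**Remark 3.3.** We close with the scope of the results and the origin of the tools.

(i) Setting (i) of Theorem 2.9, with $\kappa=1/2$, meets every assumption of [8, Theorem 3.9]. Setting (ii) is the Bregman gradient method with the step $1/\kappa$ used in [15]. This is the endpoint of the range of steps in [8, Theorem 3.9] and is excluded there. The passage from (i) to (ii) by a change of kernel is a known device.

(ii) The exceptional set in Corollary 3.1(i) cannot be removed, even when $d=1$. Steps 2 and 3 of the proof of Proposition 2.4 use only the upper bounds in (2.1), so each $T_{i+1}$ may be taken as large as we wish. Since $n_ie_{n_i}\geq\delta_im_i$ for $i\geq1$, the sequence $(ne_n)_{n\in\mathbb N}$ can tend to $0$ arbitrarily slowly along a subsequence. For gradient flows, this phenomenon was observed in [17].

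(iii) The recursion (2.5) describes a self-similar set in a Heisenberg group. The idea behind Example 2.7, that enclosed area can be accumulated over all scales, comes from the vertical curves of Hausdorff dimension larger than $2$ constructed by Antonelli and Young [2]. Comparing integers through hashed binary prefixes, as in Example 2.8, is classical in communication complexity [14]. Working on an outer parallel body, as in Lemma 2.10, goes back to Dudley [11]. Convex interpolation was used to build counterexamples and lower bounds for Bregman methods in [7, 10].

(iv) The order of $a_d-1$ remains open between $1/d$ and $(\ln d)/\sqrt d$. So does the value of $a_2$, which lies in $[5/3,1.99]$.
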